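\documentclass{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{CVaR Optimal Stopping with Realizable Policy Classes:\\ Global Optimality without a Critic}
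\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pathwise gradient methods for Conditional Value at Risk (CVaR) optimal stopping need no critic, but their guarantees concern stationary points. Such points can be poor even when the policy class contains the optimal rule. We show that deleting the survival probabilities from the pathwise gradient gives a direction that certifies global optimality. The certificate requires approximation of one object only, the Snell stopping rule. No value function has to be representable. We work with Markov states, nonnegative rewards, and a known bound on the optimal reward threshold. Let $T$ be the horizon and $\beta$ the tail level. If the stopping probabilities of the Snell rule are linear in $p$ features shared across time, a polynomial-time algorithm reaches expected CVaR error $\epsilon$ from $\widetilde O(p^2/(\beta\epsilon^2))$ trajectories. The horizon enters this count only through a logarithm. If the Snell rule belongs at each time $t$ to a finite dictionary $\cH_t$, a multiplicative update needs $O((\sum_t\log|\cH_t|+\log(1/\epsilon))/(\beta\epsilon^2))$ trajectories. This is minimax optimal up to the additive logarithm, whereas backward induction on a common sample can have an error larger by a factor of order $\sqrt T$. Stochastic updates of a wide two-layer ReLU policy, kept near its initialization, also reach the global optimum up to the error of approximating the Snell rule.
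\end{abstract}

\section{Introduction}

\paragraph{Global optimality in CVaR stopping.}
\citet{jeong2026} study the maximization of the lower-tail CVaR of a stopped reward. They prove that a Markov rule is optimal, and they train a time-shared policy with a pathwise gradient and no critic. Their algorithm, DIOS, has a stationarity guarantee under regularity conditions along its iterates. They leave global optimality open. We ask whether a critic-free method can find the global optimum efficiently when the policy class is only known to represent the optimal decisions. This condition is called \emph{policy realizability}.

\paragraph{Learning stopping rules.}
Regression methods~\citep{longstaff2001,tsitsiklis2001} approximate continuation values, and their error bounds grow with the number of exercise times~\citep{tsitsiklis2001,egloff2005}. Policy-based backward induction fits a separate decision at each time~\citep{andersen2000,becker2019}, so the errors add over the horizon. Joint training~\citep{becker2021,venkata2023} allows shared parameters but has a nonconcave objective. Exact maximizers of the empirical objective have statistical guarantees~\citep{belomestny2011}, but computing them is NP-hard for natural classes~\citep{ciocan2022,guan2022}. Efficient algorithms with horizon-free sample complexity are known when the rewards are independent~\citep{jin2024}.

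\paragraph{Global guarantees in reinforcement learning.}
The standard global analyses of policy gradient assume more than realizability. They require closure under policy improvement~\citep{bhandari2024}, or approximation of the value or advantage functions of the iterates~\citep{agarwal2021,wang2020}. \citet{wang2024} transfer such guarantees to CVaR through an augmented process with discrete returns. \citet{wang2023} obtain near-minimax CVaR bounds in tabular models.

\paragraph{Three obstacles.}
\begin{itemize}[leftmargin=2.6em,itemsep=2pt,topsep=2pt]
\item[\textbf{(O1)}] \textbf{Spurious optima.} A realizable one-parameter class can have the same poor local maximum at every tail level.
\item[\textbf{(O2)}] \textbf{Noise accumulated over time.} An update that treats all times equally sums $T$ strongly correlated terms.
\item[\textbf{(O3)}] \textbf{Rare tails.} CVaR error $\epsilon$ corresponds to shortfall error $\beta\epsilon$. A direct analysis therefore pays $\beta^{-2}$.
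\end{itemize}

\paragraph{Framework: addressing (O1).}
We remove the survival probabilities from the pathwise gradient. The inner product of the resulting direction with the displacement toward the Snell rule bounds the global optimality gap. The argument builds on the early-exercise premium, which \citet{belomestny2006} used to turn lower bounds on continuation values into upper bounds on option prices. Training under a fixed state distribution also appears in~\citep{kakade2002,bagnell2003,becker2019}. Here we test the premium against a single comparison policy. This gives a linear constraint that is valid at every iterate, including when parameters are shared across time.

\paragraph{Algorithms: addressing (O2) and (O3).}
We add a small quadratic term to the shortfall. Stopping yields a sure outcome, so this term favors stopping in proportion to the variance of continuing, and it absorbs the sampling noise. For shared parameters we also query only policies that stop at least a fixed fraction as often as the comparison policy. Each martingale increment then receives weight $O(p)$ in place of $O(T)$. Finally, we truncate each trajectory when its reward first reaches the threshold. The bias of the quadratic term is then proportional to $\beta$.

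\paragraph{Contributions.}
The upper bounds hold under Assumption~\ref{asm} and include an explicit approximation term. They need no density or smoothness condition.
\begin{itemize}[leftmargin=2em,itemsep=2pt,topsep=2pt]
\item We prove a global optimality inequality whose approximation term involves only the Snell rule (Theorem~\ref{thm:ineq}).
\item For realizable linear policies with $p$ shared parameters, we give a polynomial-time algorithm using $\widetilde O(p^2/(\beta\epsilon^2))$ trajectories (Theorem~\ref{thm:linear}). We know of no earlier polynomial-time guarantee with logarithmic horizon dependence under this assumption, even for expected reward.
\item For realizable per-time dictionaries, we attain the minimax sample complexity up to an additive logarithm (Theorem~\ref{thm:dict}). Backward induction on a common sample does not attain it (Proposition~\ref{prop:lower}).
\item We prove a global guarantee for projected stochastic training of a wide two-layer ReLU policy near its initialization (Theorem~\ref{thm:net}).
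\end{itemize}

\section{Optimal stopping and CVaR}

\subsection{The Snell rule}

\paragraph{Setup.}
Let $T\ge1$, and let $(S_t)_{t=0}^T$ be an $\R^d$-valued Markov process with natural filtration $(\cF_t)$. The reward is $R_t=g_t(S_t)$ for a Borel function $g_t$. The learner observes independent full trajectories. Fix $\beta\in(0,1)$. We use the representation~\citep{rockafellar2002}
\[
\CVaR_\beta(R)=\max_{\nu\in\R}\bigl\{\nu-\beta^{-1}\E(\nu-R)^+\bigr\}.
\]
Let $V^*_\beta:=\sup_\tau\CVaR_\beta(R_\tau)$, where $\tau$ ranges over all stopping times bounded by $T$. For nonnegative integrable rewards, \citet[Proposition 3.1]{jeong2026} show that
\begin{equation}\label{eq:env}
V^*_\beta=\max_{\nu\in\R}\Bigl\{\nu-\beta^{-1}\min_\tau\E(\nu-R_\tau)^+\Bigr\},
\end{equation}
with both extrema attained.

\begin{assumption}[Normalization]\label{asm}
The rewards are nonnegative and integrable, and~\eqref{eq:env} has a maximizer $\nu^*\in[0,1]$.
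\end{assumption}

The assumption holds when $R_t\in[0,1]$. Unbounded rewards are allowed after division by a known upper bound on $\nu^*$. We impose Assumption~\ref{asm} throughout and fix $\nu^*$.

Define $W_T:=(\nu^*-R_T)^+$ and, for $t<T$,
\[
W_t:=\min\bigl\{(\nu^*-R_t)^+,\ \E[W_{t+1}\mid\cF_t]\bigr\},\qquad
A_t:=\E[W_{t+1}\mid\cF_t]-(\nu^*-R_t)^+.
\]
Then $V^*_\beta=\nu^*-\E W_0/\beta$. By the Markov property, the stopping advantage $A_t\in[-1,1]$ is a function of $S_t$.

A \emph{policy} $\phi$ consists of Borel maps $\phi_t:\R^d\to[0,1]$ for $t<T$. We abbreviate $\phi_t(S_t)$ by $\phi_t$. A \emph{Snell rule} is a policy equal to $1$ where $A_t>0$ and to $0$ where $A_t<0$. Ties are arbitrary. Sums over $t$ run from $0$ to $T-1$, and $A_t^-:=(-A_t)^+$.

\begin{definition}[Approximation error]
Let $I_t^*:=\ind\{\max_{s\le t}R_s<\nu^*\}$. For a policy $\phi^\circ$, define
\[
\alpha(\phi^\circ):=\frac1\beta\,\E\sum_t I_t^*\bigl[(1-\phi_t^\circ)A_t^++\phi_t^\circ A_t^-\bigr].
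\]
\end{definition}

Every Snell rule has $\alpha=0$. Errors near the stopping boundary receive little weight. Lemma~\ref{lem:comp} shows that $\beta^{-1}\E\sum_tI_t^*A_t^+\le1$. For a policy supported in the stopping region, $\alpha$ is therefore the missed part of a total mass of at most one, whatever the horizon.

\subsection{Thresholded policies and pathwise shortfalls}

Given $\nu\in[0,1]$, the pair $(\nu,\phi)$ stops at time $t<T$ with certainty if $R_t\ge\nu$, and with probability $\phi_t$ otherwise. It stops at $T$ at the latest. This rule is Markov and uses no augmented state. Let $\tau$ be its stopping time and $V_\beta(\nu,\phi):=\CVaR_\beta(R_\tau)$. Define the truncated shortfall by
\[
I_t:=\ind\{\max_{s\le t}R_s<\nu\},\qquad L_t:=I_t\,(\nu-R_t)\in[0,1].
\]
For a \emph{curvature} $\gamma\in[0,1/2]$, let $u(y):=y+\gamma y^2$. One backward pass along a trajectory computes
\begin{equation}\label{eq:XY}
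Y_T:=u(L_T),\qquad X_t:=Y_{t+1}-u(L_t),\qquad Y_t:=Y_{t+1}-\phi_tX_t.
\end{equation}
Thus $X_t$ is the pathwise gain from stopping at $t$ instead of following $\phi$ afterward. It satisfies $|X_t|\le1+\gamma$ and vanishes when $I_t=0$. Since $Y_0=\E[u((\nu-R_\tau)^+)\mid\cF_T]$,
\begin{equation}\label{eq:gap}
V_\beta(\nu,\phi)\ \ge\ \nu-\frac{\E Y_0}{\beta}
\ =\ V^*_\beta-(\nu^*-\nu)-\frac{\E Y_0-\E W_0}{\beta}.
\end{equation}

\section{A global optimality framework}

Proofs are collected in Appendix~\ref{app:proofs}.

\subsection{The survival-free direction}

Realizability does not make the CVaR objective benign. Take deterministic rewards $(R_0,R_1,R_2)=(1/2,0,1)$ and stopping probabilities $\phi_0=\phi_1=\theta\in[0,1]$. The choice $\theta=0$ is a Snell rule with value $1$, while $\theta=1$ has value $1/2$. For $1/2<\theta<1$, the mean reward is $\theta/2+(1-\theta)^2<1/2$. CVaR is at most the mean, so $\theta=1$ is a strict local maximum at every tail level. Annealing the tail level does not remove it.

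The pathwise gradient has coordinates $-\partial Y_0/\partial\phi_t=\Psi_tX_t$, where $\Psi_t=\prod_{s<t}(1-\phi_s)$. We use the \emph{survival-free direction} $(X_t)_{t<T}$ instead. For a comparison policy $\phi^\circ$, define
\[
\Gamma(\phi^\circ,\phi):=\sum_t(\phi^\circ_t-\phi_t)X_t,
\]
where $X_t$ is computed from $\phi$. The recursion~\eqref{eq:XY} telescopes to
\begin{equation}\label{eq:tel}
Y_0=u(L_T)-\sum_t\phi_tX_t=\Gamma(\phi^\circ,\phi)+u(L_T)-\sum_t\phi^\circ_tX_t.
\end{equation}

\begin{theorem}[Global optimality inequality]\label{thm:ineq}
Let $\gamma=0$ and $\nu\in[0,\nu^*]$. For all policies $\phi$ and $\phi^\circ$,
\[
V^*_\beta-V_\beta(\nu,\phi)\ \le\ V^*_\beta-\Bigl(\nu-\frac{\E Y_0}\beta\Bigr)\ \le\ (\nu^*-\nu)+\alpha(\phi^\circ)+\frac{\E\,\Gamma(\phi^\circ,\phi)}{\beta}.
\]
\end{theorem}

\begin{remark}
Suppose a class contains a Snell rule, and $\E\,\Gamma(\phi^\circ,\phi)\le0$ for every $\phi^\circ$ in the class. Then $(\nu,\phi)$ is within $\nu^*-\nu$ of the optimum over all stopping times. In the example, with $\nu=1$, the direction in $\theta$ is $X_0+X_1=\theta-3/2$. It always points toward $\theta=0$.
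\end{remark}

\subsection{A horizon-free deviation bound}

The sum $\Gamma$ can have variance of order $T^2$. Only its lower deviations matter, and curvature controls them when $\phi$ stops often enough.

\begin{lemma}[Pathwise inequality]\label{lem:path}
Fix $\gamma\in(0,1/2]$, $\nu\in[0,\nu^*]$, $D\ge1$, and a policy $\phi^\circ$. There is a trajectory functional $\Upsilon$ with
\begin{equation}\label{eq:ups}
\E\Upsilon\le\E W_0+\beta\bigl(\gamma+2\alpha(\phi^\circ)\bigr),
\end{equation}
and there are trajectory functionals $Z(\phi)$, indexed by policies, with the following properties.
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2em,itemsep=1pt,topsep=1pt]
\item On a trajectory with $\phi_t^\circ\le D\phi_t$ for all $t<T$, we have $Y_0\le\Gamma(\phi^\circ,\phi)+\Upsilon-Z(\phi)$.
\item For every policy $\phi$, $\E\exp\bigl(-\gamma Z(\phi)/(4D)\bigr)\le1$.
\item On a trajectory with $\max_t|\phi_t-\phi_t'|\le r$, we have $|Z(\phi)-Z(\phi')|\le2T^3r$.
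\end{enumerate}
\end{lemma}

The horizon appears only in part (c), which affects only the logarithm of a covering number.

\section{Algorithms and finite-sample guarantees}

Fix $\epsilon\in(0,1/2]$. Each algorithm is run for every threshold in the grid $\mathcal G:=\{0,\epsilon,2\epsilon,\ldots\}\cap[0,1]$, using the same trajectories. Let $\Eh$ denote a sample average. Among the resulting candidates, the algorithm returns a pair $(\hat\nu,\hat\phi)$ maximizing
\begin{equation}\label{eq:score}
\mathrm{Score}(\nu,\phi):=(1-\epsilon)\nu-\beta^{-1}\Eh\,Y_0^{\rm lin},
\end{equation}
where $Y_0^{\rm lin}$ is $Y_0$ computed with $\gamma=0$. Expectations of $V_\beta(\hat\nu,\hat\phi)$ are over the data and the randomness of the algorithm. Let $\clip$ denote projection onto $[0,1]$.

\subsection{Linear policies shared across time}

Let $x_t=x_t(S_t)\in\R^p$ be features with $\|x_t\|\le1$, and let $\Lambda\ge1$. Define
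\[
\eta:=\frac{\beta\epsilon}{T},\qquad
\ell:=\log\frac{9\Lambda T^3}{\beta\epsilon},\qquad
f_\theta(x):=\frac{\ip\theta x+\eta}{1+2\eta},\qquad
\phi_t^\theta:=\clip f_\theta(x_t).
\]
For an ellipsoid $\cE$ with center $\bar\theta$, write $\|g\|_\cE:=\max_{\theta\in\cE}\ip g{\theta-\bar\theta}$. Algorithm~\ref{alg} uses the shallow cuts of the ellipsoid method~\citep{gls1988}. Its second test enforces the domination required by Lemma~\ref{lem:path}(a).

\begin{algorithm}[ht]
\caption{Survival-free cuts at threshold $\nu$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n$ trajectories; curvature $\gamma=\epsilon$; initial ellipsoid $\cE=\{\theta:\|\theta\|\le2\Lambda\}$
\FOR{$\lceil8p(p+2)\ell\rceil$ iterations}
\STATE Let $\bar\theta$ be the center of $\cE$
\IF{$\|\bar\theta\|>2\Lambda$}
\STATE $g\leftarrow-\bar\theta$
\ELSIF{a sampled feature $x$ has $\ip{\bar\theta}x+\eta<\|x\|_\cE/(2p)$}
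\STATE $g\leftarrow x$
\ELSIF{a sampled feature $x$ has $\ip{\bar\theta}x>1+\eta$}
\STATE $g\leftarrow-x$
\ELSE
\STATE Record the candidate $(\nu,\phi^{\bar\theta})$ and compute its gains $X_t$ by~\eqref{eq:XY}
\STATE $g\leftarrow\Eh\sum_tX_tx_t$; if $g=0$, terminate
\ENDIF
\STATE Replace $\cE$ by the ellipsoid of Lemma~\ref{lem:ell} containing $\{\theta\in\cE:\ip g{\theta-\bar\theta}\ge-\|g\|_\cE/(2p)\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global optimality with logarithmic horizon dependence]\label{thm:linear}
Let $\|\theta^\circ\|\le\Lambda$, and suppose $\phi_t^\circ:=\ip{\theta^\circ}{x_t}\in[0,1]$ almost surely for every $t<T$. Run Algorithm~\ref{alg} for each $\nu\in\mathcal G$ on
\[
n\ \ge\ \frac{24\,p^2}{\beta\epsilon^2}\,\log\frac{9\Lambda T^3}{\beta\epsilon}
\]
trajectories, and maximize~\eqref{eq:score} on the same sample. Then
\[
\E\,V_\beta(\hat\nu,\hat\phi)\ \ge\ V^*_\beta-2\alpha(\phi^\circ)-10\epsilon .
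\]
Given the sampled features and rewards, the procedure uses $O(nTp^4\ell/\epsilon)$ arithmetic operations and square roots.
\end{theorem}

\begin{remark}
The algorithm does not know $\theta^\circ$ or $\nu^*$. As an example, let $x_t$ indicate the cell of $(t,S_t)$ in a partition into $p$ cells, such as the leaves of a tree. If a Snell rule is constant on cells, the theorem applies with $\Lambda=\sqrt p$ and $\alpha=0$. The sequence of cells need not be Markov, and continuation values may vary within a cell.
\end{remark}

\subsection{A separate policy class at each time}

For each $t<T$, let $\pi_t^1$ be a prior on a measurable family $\cH_t$ of maps $h:\R^d\to[0,1]$. The family need not be convex. Use curvature $\gamma=\epsilon$. At iteration $k=1,\ldots,n$, set $\phi_t^k:=\int h\,\pi_t^k(dh)$, draw a new trajectory, and compute its gains $X_t$ under $\phi^k$. Update all times simultaneously by
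\begin{equation}\label{eq:prod}
\pi_t^{k+1}(dh)\ \propto\ \Bigl(1+\frac\epsilon4\,h(S_t)X_t\Bigr)\pi_t^k(dh).
\end{equation}
This is the Prod update of~\citet{cesabianchi2007}, applied to the survival-free gains. The candidate at threshold $\nu$ is $\phi^k$ for a uniformly random $k\le n$. Evaluate~\eqref{eq:score} on
\[
n_v:=\bigl\lceil\log(2/\epsilon)/(\beta\epsilon^2)\bigr\rceil
\]
further trajectories.

\begin{theorem}[Per-time classes]\label{thm:dict}
Let $q_t$ be probability measures with $\sum_t\mathrm{KL}(q_t\|\pi_t^1)\le\mathcal K$, and let $\phi^\circ_t:=\int h\,q_t(dh)$. If $n\ge\max\{1,4\mathcal K/(\beta\epsilon^2)\}$, then
\[
\E\,V_\beta(\hat\nu,\hat\phi)\ \ge\ V^*_\beta-2\alpha(\phi^\circ)-5\epsilon .
\]
\end{theorem}

For finite dictionaries with uniform priors, $\mathcal K=\sum_t\log|\cH_t|$ covers every member of $\cH_0\times\cdots\times\cH_{T-1}$. An update then evaluates $\sum_t|\cH_t|$ rules, although the product class has $\prod_t|\cH_t|$ members.

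\subsection{Neural policies}

Let $z_t=z_t(S_t)$ be a unit vector encoding time and state. For fixed signs $c_j\in\{-1,1\}$, define
\[
F_w(z):=\frac1{\sqrt m}\sum_{j=1}^mc_j\ip{w_j}z^+,\qquad \phi_t^w:=\clip F_w(z_t).
\]
Each initial weight $w_j^1$ is standard Gaussian and independent of the data. Let $\mathcal W$ be the set of $w$ with $\|w_j-w_j^1\|\le\Lambda/\sqrt m$ for all $j$. Write $\dist(y):=|y-\clip\,y|$ and $\chi(y):=\ind\{y>1\}-\ind\{y<0\}$. Use $\gamma=0$. At iteration $k$, compute the gains of $\phi^{w^k}$ on a new trajectory and set
\[
w^{k+1}:=\mathrm{Proj}_{\mathcal W}\Bigl(w^k+\frac{\Lambda}{2T\sqrt n}\,g^k\Bigr),\qquad
g^k:=\sum_tI_t\bigl(X_t-\chi(F_{w^k}(z_t))\bigr)\nabla F_{w^k}(z_t),
\]
where the ReLU derivative at zero is zero. As above, take a uniformly random iterate at each threshold and select on $n_v$ further trajectories.

\begin{theorem}[Wide ReLU policies]\label{thm:net}
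Define, with the outer expectation over the initialization,
\[
\alpha_{\rm net}:=\E\min_{w\in\mathcal W}\Bigl\{\alpha(\phi^w)+\frac2\beta\,\E\sum_tI_t^*\,\dist(F_w(z_t))\Bigr\}.
\]
If $n\ge(2\Lambda T/(\beta\epsilon))^2$ and $m\ge(4\Lambda^2T/(\beta\epsilon))^2$, then $\E\,V_\beta(\hat\nu,\hat\phi)\ge V^*_\beta-\alpha_{\rm net}-5\epsilon$.
\end{theorem}

For any Snell rule $\phi^*$, the expression in braces is at most $2\beta^{-1}\sum_t\E|F_w(z_t)-\phi_t^*|$. The network therefore has to approximate one fixed function, whatever policies occur during training.

\section{Lower bounds}

\emph{Backward induction on a common sample} is given the threshold $\nu=\nu^*$ and uses $\gamma=0$. For $t=T-1,\ldots,0$, it chooses $h_t\in\cH_t$ maximizing $\Eh[h(S_t)X_t]$, where $X_t$ is computed from the rules already chosen.

\begin{proposition}\label{prop:lower}
Fix $\beta\in(0,1)$ and integers $T,n\ge1$. All problems below have rewards in $[0,1]$.
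\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2em,itemsep=1pt,topsep=1pt]
\item Let $b\ge1$ be an integer and $p=Tb$. There are dictionaries with $|\cH_t|=2^b$, features in $\R^p$, and a finite family of problems with the following properties. In each problem, a Snell rule belongs to the dictionaries and is linear in the features with $\Lambda=\sqrt p$. Every algorithm using $n$ trajectories has expected CVaR error at least $\frac1{32}\min\{1,\sqrt{p/(\beta n)}\}$ on some problem in the family.
\item Suppose $\beta n\ge T^2$. There is a problem with $|\cH_t|=2$, whose dictionaries contain a Snell rule, on which backward induction on a common sample of size $n$ has expected CVaR error at least $2\cdot10^{-6}\,T/\sqrt{\beta n}$.
\end{enumerate}
\end{proposition}

Part (a) shows that Theorem~\ref{thm:dict} is minimax optimal up to constants and the $n_v$ validation trajectories. It also shows that Theorem~\ref{thm:linear} has the optimal dependence on $\beta$ and $\epsilon$ up to logarithms. On the problem of part (b), Theorem~\ref{thm:dict} gives error $O(\sqrt{(T+\log(2\beta n))/(\beta n)})$ from $n$ trajectories in total.

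\section{Conclusion}

Removing survival probabilities from the pathwise gradient turns policy realizability into a global optimality certificate for CVaR stopping. For linear policies, the certificate yields a polynomial-time algorithm whose trajectory count is logarithmic in the horizon. For per-time dictionaries, it yields the minimax rate up to an additive logarithm. None of the algorithms fits a critic or augments the state.

\paragraph{Limitations and future work.}
The results concern the survival-free algorithms and do not establish global convergence of DIOS itself. The class must approximate the Snell rule at all states encountered before the reward reaches $\nu^*$, which is stronger than containing a rule that is optimal from the initial state. Theorem~\ref{thm:linear} requires linear stopping probabilities, not linear logits, and leaves a factor $p$ between the upper and lower bounds. Its running time is still proportional to the length of the trajectories. For infinite families, the update~\eqref{eq:prod} need not be efficiently computable. Theorem~\ref{thm:net} keeps the network near its initialization and is polynomial in $T$. A horizon-free guarantee for efficiently trained deep policies remains open. We have not evaluated the algorithms numerically.

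\appendix

\section{Proofs}\label{app:proofs}

\subsection*{Preliminary lemmas}

For $\nu\in[0,\nu^*]$ and a policy $\phi^\circ$, define
\[
\delta:=\nu^*-\nu,\qquad B_t:=I_t(W_t-\delta)^+,\qquad a_t:=I_tA_t^+,\qquad
e_t:=I_t\bigl[(1-\phi_t^\circ)A_t^++\phi_t^\circ A_t^-\bigr].
\]
Since $I_t\le I_t^*$, we have $\E\sum_te_t\le\beta\alpha(\phi^\circ)$. Given a policy $\phi$ and $t<T$, let $\sigma_t$ be the first time after $t$ at which independent draws with probabilities $\phi_s$ select stopping, or $T$ if none does. Then $Y_{t+1}=\E[u(L_{\sigma_t})\mid\cF_T]$.

\begin{lemma}[Comparison process]\label{lem:comp}
The following hold for $t<T$.
\begin{enumerate}[label=\textbf{(\roman*)},leftmargin=2.4em,itemsep=1pt,topsep=1pt]
\item $0\le B_t\le L_t\le B_t+I_tA_t^-$, and $B_T=L_T$.
\item $\E[B_{t+1}-B_t\mid\cF_t]\ge a_t$.
\item $\E[L_{\sigma_t}-L_t\mid\cF_t]\ge I_tA_t$ for every policy.
\item $\E L_T\le\beta$, and $\E L_T-\E W_0\le\E\sum_ta_t\le\beta$.
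\end{enumerate}
\end{lemma}

\begin{proof}
If $I_t=0$, then $L_s=B_s=0$ for all $s\ge t$, and (i)--(iii) are immediate. Suppose $I_t=1$. Then $(\nu^*-R_t)^+=L_t+\delta$ and $W_t=L_t+\delta-A_t^-$. Hence $B_t=(L_t-A_t^-)^+$. The same computation at $T$ gives $B_T=L_T$, proving (i).

If $R_{t+1}\ge\nu$, then $W_{t+1}\le\delta$. Thus $B_{t+1}=(W_{t+1}-\delta)^+$ on all of $\{I_t=1\}$. Jensen's inequality gives
\[
\E[B_{t+1}\mid\cF_t]\ge(L_t+A_t)^+=B_t+A_t^+,
\]
proving (ii). In particular, $B$ is a bounded submartingale, and it remains one after the independent stopping draws are added to the filtration. Optional sampling and (i)--(ii) give
\[
\E[L_{\sigma_t}\mid\cF_t]\ge\E[B_{\sigma_t}\mid\cF_t]\ge\E[B_{t+1}\mid\cF_t]\ge B_t+a_t\ge L_t+I_tA_t,
\]
proving (iii).

For (iv), let $\tau^*$ attain the inner minimum in~\eqref{eq:env} at $\nu^*$. Then $\nu^*$ maximizes $v\mapsto v-\E(v-R_{\tau^*})^+/\beta$. The left derivative at $\nu^*$ is nonnegative, so $\Prob(R_{\tau^*}<\nu^*)\le\beta$. Consequently $\E L_T\le\E I_T^*\le\beta$.

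Let $\zeta$ be the first time with $R_t\ge\nu$, or $T$ if there is none. Since $A_t^+=\E[W_{t+1}-W_t\mid\cF_t]$,
\[
\E\sum_ta_t=\E W_\zeta-\E W_0\ge\E L_T-\E W_0.
\]
The sum $\sum_ta_t$ increases with $\nu$. At $\nu=\nu^*$ we have $W_\zeta\le I_T^*$, which gives the upper bound $\beta$.
\end{proof}

We use two elementary inequalities. First, let $y,y'\in[0,1]$ and $\xi:=u(y')-u(y)$. Then $\xi=u'(y)(y'-y)+\gamma(y'-y)^2$. Since $1\le u'\le2$ on $[0,1]$, also $|\xi|\le2|y'-y|$. Hence
\begin{equation}\label{eq:curv}
\xi-\tfrac\gamma4\,\xi^2\ \ge\ u'(y)(y'-y).
\end{equation}
Second, let $G_1,\ldots,G_J$ be trajectory functionals with $\E e^{\lambda G_j}\le1$ for some $\lambda>0$. On $n$ independent trajectories, $\E\exp(\lambda n\max_j\Eh G_j)\le J$. Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\max_{j\le J}\Eh G_j\le\frac{\log J}{\lambda n}.
\end{equation}

\begin{lemma}[Selection]\label{lem:sel}
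For a pair $(\nu,\phi)$ with $\nu\in[0,1]$, let $G(\nu,\phi):=(1-\epsilon)\E Y_0^{\rm lin}-Y_0^{\rm lin}$. Then
\begin{equation}\label{eq:sel}
\E e^{\epsilon G(\nu,\phi)}\le1,\qquad
V_\beta(\nu,\phi)\ge\mathrm{Score}(\nu,\phi)-\beta^{-1}\Eh G(\nu,\phi).
\end{equation}
Suppose one candidate is fixed for each threshold in $\mathcal G$, and selection uses $n_v$ independent trajectories. Then every candidate $(\nu,\phi)$ satisfies
\[
\E V_\beta(\hat\nu,\hat\phi)\ge\nu-\beta^{-1}\E Y_0^{\rm lin}-2\epsilon.
\]
\end{lemma}

\begin{proof}
For $y\in[0,1]$, $e^{-\epsilon y}\le1-\epsilon(1-\epsilon)y$. Taking expectations and using $1-x\le e^{-x}$ proves the first inequality. Rewards are nonnegative, so
\[
V_\beta(\nu,\phi)\ge(1-\epsilon)V_\beta(\nu,\phi)\ge(1-\epsilon)(\nu-\beta^{-1}\E Y_0^{\rm lin}),
\]
which is the second. The selected score is at least the score of any given candidate, whose mean is at least $\nu-\epsilon-\beta^{-1}\E Y_0^{\rm lin}$. Since $|\mathcal G|\le2/\epsilon$, inequality~\eqref{eq:max} bounds the expected maximum of $\Eh G$ by $\beta\epsilon$.
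\end{proof}

\begin{lemma}[Shallow cut]\label{lem:ell}
Let $\cE\subset\R^p$ be an ellipsoid with center $\bar\theta$, and let $g\ne0$. The set $\{\theta\in\cE:\ip g{\theta-\bar\theta}\ge-\|g\|_\cE/(2p)\}$ lies in an ellipsoid of volume at most $e^{-1/(8(p+2))}\mathrm{vol}(\cE)$, computable in $O(p^2)$ operations.
\end{lemma}

\begin{proof}
This is standard~\citep{gls1988}; we verify the constant. After an affine change of variables, the set is $\{\|v\|\le1,\ v_1\ge-c\}$ with $c=1/(2p)$. Let $\mu:=1/(p+2)$. The set lies in the ellipsoid
\[
\|v\|^2+\mu(v_1-1)(v_1+c)\le1,
\]
which is given by a rank-one update. Completing the square shows that the squared volume ratio is
\[
\frac1{1+\mu}\Bigl(1+\mu c+\frac{\mu^2(1-c)^2}{4(1+\mu)}\Bigr)^p.
\]
Its logarithm is at most $p(\mu c+\mu^2/4)-\mu+\mu^2/2=-1/(4(p+2))$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:ineq}}

\begin{proof}
For $\gamma=0$, Lemma~\ref{lem:comp}(iii) gives $\E[X_t\mid\cF_t]\ge I_tA_t$. Since $\phi_t^\circ I_tA_t=a_t-e_t$, Lemma~\ref{lem:comp}(iv) yields
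\[
\E\sum_t\phi_t^\circ X_t\ge\E L_T-\E W_0-\beta\alpha(\phi^\circ).
\]
By~\eqref{eq:tel}, $\E Y_0-\E W_0\le\E\,\Gamma(\phi^\circ,\phi)+\beta\alpha(\phi^\circ)$. Substitute this into~\eqref{eq:gap}.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:path}}

\begin{proof}
Define $Q_t:=u(B_t)$, $N_{-1}:=0$, and $N_t:=\phi_t^\circ+(1-\phi_t)N_{t-1}$. Then $N_t$ is $\cF_t$-measurable, and
\begin{equation}\label{eq:N}
N_t=\sum_{s\le t}\phi_s^\circ\prod_{s<j\le t}(1-\phi_j).
\end{equation}
Set
\begin{equation}\label{eq:UZ}
\Upsilon:=u(L_T)-\sum_t(a_t-2e_t),\qquad
Z(\phi):=\sum_t\min\{N_t,D\}\,(Q_{t+1}-Q_t-a_t).
\end{equation}
Lemma~\ref{lem:comp}(iv) gives $\E u(L_T)\le\E L_T+\gamma\beta$, and then gives~\eqref{eq:ups}.

\emph{Part (a).} By Lemma~\ref{lem:comp}(i), $u(L_s)\ge Q_s$ for all $s$, and $u(L_t)\le Q_t+2I_tA_t^-$. Hence
\begin{align*}
X_t&\ge\E[Q_{\sigma_t}-Q_t\mid\cF_T]-2I_tA_t^-\\
&=\sum_{s=t}^{T-1}(Q_{s+1}-Q_s)\prod_{t<j\le s}(1-\phi_j)-2I_tA_t^-.
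\end{align*}
Multiply by $\phi_t^\circ$, sum over $t$, and use~\eqref{eq:N} to obtain
\[
\sum_t\phi_t^\circ X_t\ge\sum_tN_t(Q_{t+1}-Q_t)-2\sum_t\phi_t^\circ I_tA_t^-.
\]
If $\phi_t^\circ\le D\phi_t$ for all $t$, induction gives $N_t\le D\phi_t+(1-\phi_t)D=D$. Also $N_t\ge\phi_t^\circ$ and $a_t\ge0$. Therefore
\[
\sum_t\phi_t^\circ X_t\ge Z(\phi)+\sum_t\phi_t^\circ(a_t-2I_tA_t^-)\ge Z(\phi)+\sum_t(a_t-2e_t).
\]
Equation~\eqref{eq:tel} proves (a).

\emph{Part (b).} Let $\kappa_t:=\gamma\min\{N_t,D\}/(4D)\in[0,\gamma/4]$ and $\xi_t:=Q_{t+1}-Q_t$. Since $|\kappa_t\xi_t|\le1$, inequality~\eqref{eq:curv} gives
\[
e^{-\kappa_t\xi_t}\le1-\kappa_t\xi_t+\kappa_t^2\xi_t^2\le1-\kappa_tu'(B_t)(B_{t+1}-B_t).
\]
By Lemma~\ref{lem:comp}(ii) and $u'\ge1$,
\[
\E[e^{-\kappa_t\xi_t}\mid\cF_t]\le1-\kappa_ta_t\le e^{-\kappa_ta_t}.
\]
Successive conditioning yields $\E\exp(-\sum_t\kappa_t(\xi_t-a_t))\le1$, which is (b).

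\emph{Part (c).} By~\eqref{eq:N}, replacing $\phi$ with $\phi'$ changes $N_t$ by at most $\sum_{s\le t}(t-s)r\le T^2r/2$. The factor $\xi_t-a_t$ does not depend on $\phi$ and has absolute value at most $5/2$. Summing over $t$ proves (c).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
Let $\nu$ be the largest point of $\mathcal G$ not exceeding $\nu^*$, so that $\nu^*-\nu\le\epsilon$. Consider the run at this threshold.

\emph{Step 1: a candidate with a small empirical certificate.}
Let $\mathcal U$ be the closed ball of radius $\eta$ around $\theta^\circ$. It lies in the initial ellipsoid. Almost surely, every $\theta\in\mathcal U$ and every sampled feature $x$ satisfy
\begin{equation}\label{eq:ball}
-\eta\le\ip\theta x\le1+\eta,\qquad |f_\theta(x)-\ip{\theta^\circ}x|\le2\eta.
\end{equation}
The cuts from the first three tests retain $\mathcal U$. For the first and third tests, $\ip g{\theta-\bar\theta}>0$ on $\mathcal U$. For the second,
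\[
\ip x{\theta-\bar\theta}\ge-\eta-\ip{\bar\theta}x>-\|x\|_\cE/(2p).
\]
If the run completes all iterations, Lemma~\ref{lem:ell} reduces the initial volume by a factor of at least $e^{p\ell}>(2\Lambda/\eta)^p$. The final ellipsoid then cannot contain $\mathcal U$. Hence there is a first iteration at which either $g=0$ or the cut excludes a point of $\mathcal U$.

That iteration records a candidate $\phi:=\phi^{\bar\theta}$ with $\|\bar\theta\|\le2\Lambda$. Its ellipsoid $\cE$ still contains $\mathcal U$, and $\ip g{\theta-\bar\theta}\le0$ for some $\theta\in\mathcal U$. Because all tests were passed, $\phi_t=f_{\bar\theta}(x_t)$ on the sample. Thus
\[
\Eh\sum_t(f_\theta(x_t)-\phi_t)X_t=\frac{\ip g{\theta-\bar\theta}}{1+2\eta}\le0.
\]
Using~\eqref{eq:ball} and $|X_t|\le3/2$, we obtain
\begin{equation}\label{eq:cert}
\Eh\,\Gamma(\phi^\circ,\phi)\le3\eta T=3\beta\epsilon.
\end{equation}

\emph{Step 2: domination.}
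Since $\theta^\circ\in\cE$ and the second test was passed, every sampled feature satisfies
\[
\phi_t^\circ\le\ip{\bar\theta}{x_t}+\|x_t\|_\cE\le(2p+1)(\ip{\bar\theta}{x_t}+\eta)=(2p+1)(1+2\eta)\phi_t\le6p\,\phi_t.
\]
Lemma~\ref{lem:path}(a) applies to every sampled trajectory with $D=6p$. With~\eqref{eq:cert}, the candidate satisfies
\begin{equation}\label{eq:emp}
\Eh Y_0^{\rm lin}\le\Eh Y_0\le3\beta\epsilon+\Eh\Upsilon+\sup_{\|\theta\|\le2\Lambda}\Eh[-Z(\phi^\theta)].
\end{equation}

\emph{Step 3: uniform deviations.}
Let $r:=\beta\epsilon/(2T^3)$. The ball of radius $2\Lambda$ has an $r$-net of size at most $(1+4\Lambda/r)^p\le e^{p\ell}$. The map $\theta\mapsto\phi_t^\theta$ is $1$-Lipschitz. Lemma~\ref{lem:path}(b)--(c) and~\eqref{eq:max}, with $\lambda=\epsilon/(24p)$, give
\[
\E\sup_{\|\theta\|\le2\Lambda}\Eh[-Z(\phi^\theta)]\le\beta\epsilon+\frac{24p^2\ell}{\epsilon n}\le2\beta\epsilon.
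\]
By~\eqref{eq:ups} with $\gamma=\epsilon$, the right side of~\eqref{eq:emp} has mean at most $\E W_0+\beta(6\epsilon+2\alpha(\phi^\circ))$. The selected score is at least the score of this candidate. Since $(1-\epsilon)\nu\ge\nu^*-2\epsilon$,
\begin{equation}\label{eq:bestscore}
\E\,\mathrm{Score}(\hat\nu,\hat\phi)\ge V^*_\beta-2\alpha(\phi^\circ)-8\epsilon.
\end{equation}

\emph{Step 4: from the score to CVaR.}
By~\eqref{eq:XY}, changing $\theta$ by at most $r$ changes $Y_0^{\rm lin}$ by at most $Tr$. It therefore changes the functional $G$ of Lemma~\ref{lem:sel} by at most $2Tr\le\beta\epsilon$. Apply~\eqref{eq:max} to the product of $\mathcal G$ and the net:
\[
\E\max_{\nu'\in\mathcal G}\sup_{\|\theta\|\le2\Lambda}\Eh G(\nu',\phi^\theta)\le\beta\epsilon+\frac{p\ell+\log(2/\epsilon)}{\epsilon n}\le2\beta\epsilon.
\]
Together with~\eqref{eq:sel} and~\eqref{eq:bestscore}, this proves the error bound.

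Each iteration costs $O(nTp^2)$ operations. There are $O(p^2\ell)$ iterations at each of $O(1/\epsilon)$ thresholds.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:dict}}

\begin{proof}
Fix the largest grid point $\nu\le\nu^*$, and let $\lambda:=\epsilon/4=\gamma/4$. A superscript $k$ denotes evaluation at iteration $k$. The normalizing constants in~\eqref{eq:prod} telescope, so for each $t$,
\[
\prod_{k=1}^n(1+\lambda\phi_t^kX_t^k)=\int\prod_{k=1}^n\bigl(1+\lambda h(S_t^k)X_t^k\bigr)\,\pi_t^1(dh).
\]
Take logarithms and use $\log\int e^f\,d\pi_t^1\ge\int f\,dq_t-\mathrm{KL}(q_t\|\pi_t^1)$. We have $|\lambda hX_t^k|\le1/2$, $h^2\le h$, and $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. It follows that
\begin{equation}\label{eq:prodreg}
\sum_k\phi_t^kX_t^k\ge\sum_k\phi_t^\circ(S_t^k)\bigl(X_t^k-\lambda(X_t^k)^2\bigr)-\frac{\mathrm{KL}(q_t\|\pi_t^1)}\lambda.
\end{equation}

Condition on the trajectories before iteration $k$, which fixes $\phi^k$, and omit the superscript. Let $\xi:=u(L_{\sigma_t})-u(L_t)$, so that $X_t=\E[\xi\mid\cF_T]$. Jensen's inequality, \eqref{eq:curv}, and Lemma~\ref{lem:comp}(iii) give
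\[
\E[X_t-\lambda X_t^2\mid\cF_t]\ge\E[\xi-\lambda\xi^2\mid\cF_t]\ge u'(L_t)I_tA_t\ge a_t-2I_tA_t^-.
\]
Multiplication by $\phi_t^\circ$ gives a quantity at least $a_t-2e_t$. Sum~\eqref{eq:prodreg} over $t$, take expectations, and use the first equality in~\eqref{eq:tel}. With $\Upsilon$ from~\eqref{eq:UZ},
\[
\frac1n\sum_k\E Y_0^k\le\E\Upsilon+\frac{\mathcal K}{\lambda n}\le\E W_0+\beta\bigl(2\epsilon+2\alpha(\phi^\circ)\bigr).
\]
By~\eqref{eq:gap} and $Y_0^{\rm lin}\le Y_0$, the random candidate has $\nu-\beta^{-1}\E Y_0^{\rm lin}\ge V^*_\beta-2\alpha(\phi^\circ)-3\epsilon$ on average. Apply Lemma~\ref{lem:sel} conditionally on the candidates.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:net}}

\begin{proof}
Fix the largest grid point $\nu\le\nu^*$. Let $w^\circ$ be a minimizer in the definition of $\alpha_{\rm net}$, chosen measurably as a function of the initialization. We have $\|w^\circ-w^1\|\le\Lambda$, $\|\nabla F_w\|\le1$, and $\|g^k\|\le2T$. Let $\rho:=\Lambda/(2T\sqrt n)$. Nonexpansiveness of the projection gives the usual online gradient bound~\citep{zinkevich2003}:
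\begin{equation}\label{eq:ogd}
\sum_{k=1}^n\ip{g^k}{w^\circ-w^k}\le\frac{\Lambda^2}{2\rho}+2\rho T^2n=2\Lambda T\sqrt n.
\end{equation}

We next use a local linearization of the kind in~\citep{wang2020}. For $w\in\mathcal W$ and a unit vector $z$, neuron $j$ can have different activation patterns at $w$ and $w^\circ$ only if $|\ip{w_j^1}z|\le\Lambda/\sqrt m$. In that case $|\ip{w_j^\circ}z|\le2\Lambda/\sqrt m$. Since $\ip{\nabla F_w(z)}w=F_w(z)$,
\[
\bigl|\ip{\nabla F_w(z)}{w^\circ-w}-F_{w^\circ}(z)+F_w(z)\bigr|
\le\frac{2\Lambda}m\sum_j\ind\bigl\{|\ip{w_j^1}z|\le\Lambda/\sqrt m\bigr\}.
\]
The right side does not depend on $w$. Its mean is at most $2\Lambda^2/\sqrt m$ when $z$ is independent of the initialization.

The function $\chi$ is a subgradient of the convex function $\dist$. For real $y,y^\circ$ and $|X|\le1$, therefore,
\begin{align*}
(y^\circ-y)(X-\chi(y))&\ge(y^\circ-y)X+\dist(y)-\dist(y^\circ)\\
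&\ge(\clip\,y^\circ-\clip\,y)X-2\,\dist(y^\circ).
\end{align*}
Insert these two estimates into~\eqref{eq:ogd}, using $I_tX_t=X_t$, $I_t\le I_t^*$, and $|X_t-\chi|\le2$:
\[
\frac1n\sum_k\E\,\Gamma(\phi^{w^\circ},\phi^{w^k})
\le\frac{2\Lambda T}{\sqrt n}+\frac{4\Lambda^2T}{\sqrt m}+2\,\E\sum_tI_t^*\,\dist(F_{w^\circ}(z_t)).
\]
The first two terms on the right total at most $2\beta\epsilon$. Apply Theorem~\ref{thm:ineq} conditionally on the initialization and the earlier trajectories. The random candidate has $\nu-\beta^{-1}\E Y_0^{\rm lin}\ge V^*_\beta-\alpha_{\rm net}-3\epsilon$ on average. Lemma~\ref{lem:sel} completes the proof.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
In both constructions, the initial state selects a branch and all later states retain it. With probability $1-\beta$, the reward is $1$ at every time. Call the complementary event the rare branch. Because rewards are at most $1$, the CVaR of any rule equals its conditional mean reward on the rare branch. We may take $\nu^*=1$.

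\emph{Part (a).} The rare branch selects a pair $(t,i)$ uniformly, with $0\le t<T$ and $1\le i\le b$. The reward is $1/2$ at time $t$ and zero at the other times before $T$. The terminal reward is Bernoulli with mean $1/2+\omega_{t,i}\Delta$, where
\[
\omega\in\{-1,1\}^p,\qquad \Delta:=\tfrac18\min\bigl\{1,\sqrt{p/(\beta n)}\bigr\}.
\]
Let $\cH_t$ consist of the indicators of all subsets of the pairs $(t,1),\ldots,(t,b)$. Let the feature be the coordinate vector of $(t,i)$ at time $t$ on that branch, and zero otherwise. Stopping at $(t,i)$ exactly when $\omega_{t,i}=-1$ is a Snell rule in both classes.

We apply Assouad's argument. Read stopping exactly at time $t$ on branch $(t,i)$ as the guess $\omega_{t,i}=-1$, and any other behavior as the opposite guess. A wrong guess loses at least $\Delta$ in conditional mean. If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between their sample laws is
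\[
\frac{n\beta}p\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le\frac{16n\beta\Delta^2}p\le\frac14.
\]
By Pinsker's inequality, their total variation distance is less than $1/2$. For uniformly random $\omega$, each guess is thus wrong with probability at least $1/4$. The average CVaR error is at least $\Delta/4$.

\emph{Part (b).} Let $s:=\sqrt{\beta n}\ge T$ and $q:=1/(2560s)$. Split the rare branch into two equally likely types. The first has reward $1/2$ before $T$ and a fair Bernoulli terminal reward. The second has reward zero before $T$ and terminal reward $1$. A path of the second type carries a visible mark $t$ with probability $q$ for each $t<T$, and is otherwise unmarked.

Let $\cH_t=\{h_t^*,h_t'\}$. The rule $h_t^*$ stops exactly on the first type, and $(h_t^*)_t$ is a Snell rule. The rule $h_t'$ stops exactly on paths with mark $t$.

Let $\Xi$ be the sum of $R_T-1/2$ over sampled paths of the first type, and let $C_t$ count the paths with mark $t$. If $h'$ was chosen at all later times, the total empirical gains of $h_t^*$ and $h_t'$ are $-\Xi$ and $-C_t$. On the event $\Xi>\max_tC_t$, backward induction therefore chooses $h_t'$ at every time and has CVaR error $qT/2$.

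The variable $\Xi$ is symmetric, with
\[
\E\Xi^2=s^2/8,\qquad \E\Xi^4\le3(s^2/8)^2+s^2/32\le5(s^2/8)^2.
\]
The Paley--Zygmund inequality gives $\Prob(\Xi>s/4)\ge1/40$. Each $C_t$ has mean $s/5120$ and variance at most its mean. Chebyshev's inequality and a union bound give
\[
\Prob\bigl(\max_tC_t\ge s/4\bigr)\le T\,\frac{s/5120}{(s/8)^2}\le\frac1{80}.
\]
The expected error is at least $\frac1{80}\cdot\frac{qT}2\ge2\cdot10^{-6}\,T/s$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2021)]{agarwal2021}
A.~Agarwal, S.~Kakade, J.~Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{Journal of Machine Learning Research}, 2021.

\bibitem[Andersen(2000)]{andersen2000}
L.~Andersen. A simple approach to the pricing of Bermudan swaptions in the multifactor LIBOR market model. \emph{Journal of Computational Finance}, 2000.

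\bibitem[Bagnell et~al.(2003)]{bagnell2003}
J.~A. Bagnell, S.~Kakade, A.~Ng, and J.~Schneider. Policy search by dynamic programming. \emph{NeurIPS}, 2003.

\bibitem[Becker et~al.(2019)]{becker2019}
S.~Becker, P.~Cheridito, and A.~Jentzen. Deep optimal stopping. \emph{Journal of Machine Learning Research}, 2019.

\bibitem[Becker et~al.(2021)]{becker2021}
S.~Becker, P.~Cheridito, A.~Jentzen, and T.~Welti. Solving high-dimensional optimal stopping problems using deep learning. \emph{European Journal of Applied Mathematics}, 2021.

\bibitem[Belomestny(2011)]{belomestny2011}
D.~Belomestny. On the rates of convergence of simulation-based optimization algorithms for optimal stopping problems. \emph{Annals of Applied Probability}, 2011.

\bibitem[Belomestny and Milstein(2006)]{belomestny2006}
D.~Belomestny and G.~Milstein. Monte Carlo evaluation of American options using consumption processes. \emph{International Journal of Theoretical and Applied Finance}, 2006.

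\bibitem[Bhandari and Russo(2024)]{bhandari2024}
J.~Bhandari and D.~Russo. Global optimality guarantees for policy gradient methods. \emph{Operations Research}, 2024.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesabianchi2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.

\bibitem[Ciocan and Mi\v{s}i\'c(2022)]{ciocan2022}
D.~Ciocan and V.~Mi\v{s}i\'c. Interpretable optimal stopping. \emph{Management Science}, 2022.

\bibitem[Damera Venkata and Bhattacharyya(2023)]{venkata2023}
N.~Damera Venkata and C.~Bhattacharyya. Deep recurrent optimal stopping. \emph{NeurIPS}, 2023.

\bibitem[Egloff(2005)]{egloff2005}
D.~Egloff. Monte Carlo algorithms for optimal stopping and statistical learning. \emph{Annals of Applied Probability}, 2005.

\bibitem[Gr\"otschel et~al.(1988)]{gls1988}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

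\bibitem[Guan and Mi\v{s}i\'c(2022)]{guan2022}
X.~Guan and V.~Mi\v{s}i\'c. Randomized policy optimization for optimal stopping. Preprint, 2022.

\bibitem[Jeong and Hong(2026)]{jeong2026}
Y.~Jeong and Y.~Hong. CVaR deep optimal stopping. arXiv:2611.11332, 2026.

\bibitem[Jin et~al.(2024)]{jin2024}
B.~Jin, T.~Kesselheim, W.~Ma, and S.~Singla. Sample complexity of posted pricing for a single item. \emph{NeurIPS}, 2024.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem[Longstaff and Schwartz(2001)]{longstaff2001}
F.~Longstaff and E.~Schwartz. Valuing American options by simulation: A simple least-squares approach. \emph{Review of Financial Studies}, 2001.

\bibitem[Rockafellar and Uryasev(2002)]{rockafellar2002}
R.~T. Rockafellar and S.~Uryasev. Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance}, 2002.

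\bibitem[Tsitsiklis and Van Roy(2001)]{tsitsiklis2001}
J.~Tsitsiklis and B.~Van Roy. Regression methods for pricing complex American-style options. \emph{IEEE Transactions on Neural Networks}, 2001.

\bibitem[Wang et~al.(2023)]{wang2023}
K.~Wang, N.~Kallus, and W.~Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. arXiv:2302.03201, 2023.

\bibitem[Wang et~al.(2024)]{wang2024}
K.~Wang, D.~Liang, N.~Kallus, and W.~Sun. A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. arXiv:2403.06323, 2024.

\bibitem[Wang et~al.(2020)]{wang2020}
L.~Wang, Q.~Cai, Z.~Yang, and Z.~Wang. Neural policy gradient methods: Global optimality and rates of convergence. \emph{ICLR}, 2020.

\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

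\end{document}
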